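# Noisy Binary Search in Graphs with Few Medians

Claude

*Autonomous unpublished manuscript*

**Abstract.** In noisy binary search on an $n$-vertex graph, a query to a vertex reveals the first step of a shortest path to a hidden target, and each reply is correct with probability $\frac12+\varepsilon$. The known strategies ask $O(\varepsilon^{-2}\log n)$ queries and compute an exact or approximate median before each one. We ask how many of these medians are needed. Call a query a *jump* if its vertex has not appeared in an earlier query or reply. On trees, $O(\log n)$ jumps suffice at every noise level.

We show that on general graphs the answer is $\Theta(\varepsilon^{-1}\log n)$. The lower bound holds for each $\varepsilon\le\frac14$ and all large $n$, even for randomized strategies with $n^{\varepsilon^2/8}$ queries. The upper bound is attained by a strategy that jumps to a median and then follows the replies. Its expected number of queries has a leading constant arbitrarily close to the optimal one. Its amortized time per query is $O(1+\varepsilon n\log n)$, compared with the $O(\varepsilon^{-1}n\log n)$ of Dereniowski, Łukasiewicz and Uznański.

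## 1 Introduction

Searching with unreliable answers goes back to Rényi [14] and Ulam [15]. Its extension from sorted arrays to trees is due to Onak and Parys [13]. Emamjomeh-Zadeh, Kempe and Singhal [10] treated all graphs and allowed noise. We work in their model, with unit edge lengths.

> **Problem formulation.** A connected graph $G=(V,E)$ on $n\ge2$ vertices contains a hidden *target* $v^*$. A query names a vertex $q$, and the reply is $q$ or a neighbor of $q$. The reply is *correct* if it is $q$ and $q=v^*$, or if it is closer to $v^*$ than $q$ is. For each query a fresh coin, independent of the past, declares an error with a known probability $p=\frac12-\varepsilon$. An adversary who sees the whole past then selects the reply, which must be correct unless an error was declared. A *strategy* queries adaptively and has to output $v^*$.

The query complexity has the leading term $\frac{\log_2n}{1-H(p)}=\Theta(\varepsilon^{-2}\log n)$, where $H$ is the binary entropy [7, 8, 10]. The strategies achieving it keep a weight on each vertex and always query a weighted median. Finding that median is their expensive step. Dereniowski, Łukasiewicz and Uznański [6] made it cheaper by using the median of a random sample. They still select a median for every query, although their sample changes by only an $O(\varepsilon)$ fraction between queries. This suggests economizing on the number of medians.

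> **Research question.** How many times does a noisy search have to select a new vertex, if repeating a query or following a reply requires no selection?

**Definition 1.1.** A query is a *jump* if its vertex has been neither queried nor received as a reply before.

As in [6], running times assume a constant-time oracle for the distance $d(u,v)$ and unit-cost arithmetic. The lower bound places no restriction on computation.

### 1.1 Motivation

On a tree the correct reply is unique. Taking a majority of $O(\varepsilon^{-2})$ repetitions makes the noise constant, so $O(\log n)$ medians suffice. It is noted in [10] that this fails in general graphs, where the correct replies may be spread over many neighbors. The number of jumps measures the cost of this failure, and the known strategies only bound it by $O(\varepsilon^{-2}\log n)$.

The quantity also has a meaning in interactive learning [9], where vertices are models and a reply is a user's local correction. Showing the same model again, or applying the correction, is easy. A jump requires the learner to produce a new model on its own.

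### 1.2 Our Results and Techniques

For $a\colon V\to\mathbb R_{\ge0}$ let $\Phi_a(v)=\sum_x a(x)d(v,x)$ and $a(U)=\sum_{x\in U}a(x)$. A *median* of $a$ is a minimizer of $\Phi_a$.

**Theorem 1.2.** *Let $0<\varepsilon\le\frac12$, $0<\gamma\le1$, $0<\delta\le\frac12$ and $L=\log_2(2n/\delta)$. There is a strategy that finds the target with probability at least $1-\delta$. For every target and adversary, in expectation, it*

1. *asks at most $(1+\gamma)\frac{L}{1-H(p)}$ queries;*
2. *computes $O((\varepsilon^{-1}+\gamma^{-1})L)$ medians, and jumps only to these;*
3. *runs in total time $O\big(\gamma^{-5}L\,(\varepsilon^{-1}n\log n+\varepsilon^{-2})\big)$.*

Here and below all hidden constants are absolute. We record two consequences.

**Corollary 1.3.** *The target can be found with probability $1-n^{-3}$ using, in the worst case, $O(\varepsilon^{-2}\log n)$ queries, $O(\varepsilon^{-1}\log n)$ jumps and $O(\varepsilon^{-1}n\log^2n+\varepsilon^{-2}\log n)$ time.*

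**Corollary 1.4.** *Apart from the time bound, Theorem 1.2 also holds for a deterministic strategy that queries only its medians, each in a block of identical queries.*

For general graphs the total time in [6] is $O(\varepsilon^{-3}n\log^2n)$, so Corollary 1.3 saves a factor $\varepsilon^{-2}$ in the main term. For constant $\varepsilon$ the two time bounds agree, and Theorem 1.2 improves the leading constant of the query complexity.

The number of jumps cannot be reduced, even with many more queries.

**Theorem 1.5.** *Let $0<\varepsilon\le\frac14$ and $\ln n\ge64\varepsilon^{-2}\ln\frac1\varepsilon$. There are a graph with at most $n$ vertices, a distribution of the target and an adversary with the following property. Every randomized strategy with at most $n^{\varepsilon^2/8}$ queries and at most $\frac{\ln n}{720\varepsilon}$ jumps succeeds with probability at most $n^{-1/20}$.*

Jumps go to distinct vertices. Hence, in this range, $\Theta(\varepsilon^{-1}\log n)$ is also the right order for the number of distinct queried vertices.

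Earlier analyses use that a median is no worse than its neighbors. Our upper bound uses that it is no worse than any vertex. Suppose we follow the replies for $k$ steps from a median $q$ and arrive at $u$. The gains $g(x)=d(q,x)-d(u,x)$ have a nonpositive weighted average, while the target gains about $2\varepsilon k$. Multiplying each weight by $1+2\varepsilon g(x)$ therefore favors the target without increasing the total weight. The factors stay positive up to $k=\Theta(1/\varepsilon)$, and the whole walk is evaluated with two distances per vertex. To compute the medians quickly, one random sample serves for $\Theta(1/\varepsilon)$ consecutive walks.

For the lower bound we build a graph from the lattice points of a convex body. Near any vertex, the adversary can give up an $O(\varepsilon)$ fraction of the candidates and lead away from them at full speed. This pays for a bias of $\varepsilon$ towards all other candidates at once. The same fraction can be given up for a very long time, so only a new jump brings new information.

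### 1.3 Related Work

Noisy search on paths is studied in [1, 11], and on graphs in [7, 8, 10]. The path algorithm of [7] repeats a query during whole epochs, whereas the graph algorithm there takes a median at every step. Deligkas, Mertzios and Spirakis [5] examine approximate medians without noise. The closest work to ours is [6], from which we take the idea of querying the median of a weighted sample. It also contains a local-search strategy for graphs of small degree and diameter, which spends at least linear time per query. Walking along unreliable advice is studied by Boczkowski et al. [2] for permanent errors. The word "jump" is borrowed from the jump-and-crawl model of Brautbar and Kearns [3]. We know of no earlier study of the number of jumps in noisy graph search.

Several of our tools have precedents. The counter in our walk plays the role of the chains that Feige et al. [11] attach to the leaves of a search tree. Linear weight updates appear in the Prod algorithm [4] and in testing by betting [16]. Measuring the weight without its heaviest vertex is an idea from [7]. The rounding in Lemma 4.2 is a relative of systematic sampling [12].

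### 1.4 Outline

Section 2 describes the strategy and shows that the weight of the target grows. Section 3 shows that the remaining weight does not grow, although the sample is reused. Section 4 builds the gadget for the lower bound. Section 5 proves the main theorems, and Section 6 lists open problems.

## 2 The Walking Strategy

Put $\lambda=2\varepsilon$ and $I=(1-H(p))\ln2=\sum_{j\ge1}\frac{\lambda^{2j}}{2j(2j-1)}$, so that

$$\lambda^2/2\le I\le\lambda^2/2+\lambda^4. \tag{1}$$

Let $\kappa=c\gamma$, where $c\le\frac1{16}$ is an absolute constant fixed in Lemma 2.3. The strategy works in *phases* of $R$ walks, each of $k$ queries. If $\lambda^2\le\kappa$, the phases are *long* and

$$k=\left\lfloor\min\left\{\frac1{4\lambda},\frac{\kappa}{\lambda^2}\right\}\right\rfloor,\qquad R=\left\lfloor\frac{\kappa}{\lambda^2k}\right\rfloor .$$

Otherwise the phases are *short* and $k=R=1$. In both cases $k,R\ge1$ and

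$$\lambda^2kR\ge\frac\kappa2,\qquad k,R=O(\varepsilon^{-1}),\qquad \frac1{\lambda^2k}=O(\varepsilon^{-1}+\gamma^{-1}). \tag{2}$$

Finally, let $\eta=\gamma\kappa/32$ and $s=\lceil2\eta^{-2}R\ln(n^2(k+1))\rceil$.

A walk keeps a vertex $u$ and a counter $h$ of unrefuted claims that $u$ is the target.

> **Algorithm Walk$(q)$.**
>
> 1. Set $(u,h)\gets(q,0)$.
> 2. Repeat $k$ times: query $u$, and let $v$ be the reply.
>    - If $v=u$, increase $h$ by one.
>    - If $v\ne u$ and $h>0$, decrease $h$ by one.
>    - If $v\ne u$ and $h=0$, set $u\gets v$.

Define $b_x(u,h)=d(u,x)+h$ for $x\ne u$, and $b_u(u,h)=-h$. If the walk ends at $(u,h)$, the *gain* of $x$ is

$$g(x)=d(q,x)-b_x(u,h).$$

Let $\xi_i=-1$ if an error is declared at the $i$-th query, and $\xi_i=1$ otherwise. Thus $\mathbb E\xi_i=\lambda$.

**Observation 2.1.** *For every $x$ we have $|g(x)|\le k$. Moreover $g(v^*)\ge\xi_1+\dots+\xi_k$, and so $\mathbb Eg(v^*)\ge0$.*

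Indeed, $b_x(q,0)=d(q,x)$, each step changes $b_x$ by at most one, and a correct reply decreases $b_{v^*}$ by one.

**Lemma 2.2.** *If a walk starts at a median of $a$, then $\mathbb E\sum_{x\ne v^*}a(x)g(x)\le0$.*

*Proof.* Let the walk lead from $q$ to $(u,h)$, and put

$$\Sigma=\sum_xa(x)g(x)=\Phi_a(q)-\Phi_a(u)+h\,(2a(u)-a(V)).$$

By Observation 2.1, the lemma follows whenever $\mathbb E\Sigma\le0$. If no vertex has more than half of $a(V)$, then $\Sigma\le0$ always.

Suppose that $a(y)>a(V)/2$. Then $q=y$, because $\Phi_a(v)-\Phi_a(y)\ge(2a(y)-a(V))\,d(v,y)$ for all $v$. We claim that

$$g(x)\le-g(y)\qquad\text{for all }x\ne y. \tag{3}$$

If $u=y$, then $g(y)=h$ and $g(x)=-h$. If $u\ne y$, then $g(y)=-d(u,y)-h$ and $g(x)\le d(y,x)-d(u,x)+h\le d(u,y)+h$. This proves (3).

If $y=v^*$, then (3) gives $\mathbb Eg(x)\le0$ for each $x\ne v^*$, and we are done. If $y\neq v^*$, then (3) with $x=v^*$ gives $\mathbb Eg(y)\le0$. Also by (3), $\Sigma\le(2a(y)-a(V))\,g(y)$, so $\mathbb E\Sigma\le0$. ∎

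> **Algorithm Search.** Start with $\omega(x)=1/n$ for all $x$. While all weights are below $1/\delta$, perform the following phase.
>
> 1. Let $y$ be a heaviest vertex and $w=\omega(V\setminus\{y\})$. Draw $s$ independent vertices from $V\setminus\{y\}$ with probabilities proportional to $\omega$. Set $\tilde\omega(y)=\omega(y)$. For $x\ne y$, let $\tilde\omega(x)$ be $w/s$ times the number of draws of $x$. (If $w=0$, set $\tilde\omega=\omega$.)
> 2. Make every vertex $x$ *active*, with score $S(x)=0$.
> 3. Repeat $R$ times:
>    - Let $a$ equal $\tilde\omega$ on the active vertices and $0$ elsewhere. Run Walk from a median of $a$.
>    - For each active $x$, add $g(x)$ to $S(x)$. Deactivate $x$ if now $\lambda S(x)\le-\frac12$.
> 4. For each $x$, multiply $\omega(x)$ by $\varphi(x)/(1+\eta)$, where $\varphi(x)=\min\{2,\,1+\lambda S(x)\}$.
>
> At the end, return a heaviest vertex.

In a long phase $\lambda k\le\frac14$, so $\varphi\ge\frac14$. In a short phase $\varphi\ge1-\lambda\ge0$. Hence the weights are nonnegative.

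**Lemma 2.3.** *For a sufficiently small absolute constant $c$, there is a bounded random variable $Y\le\ln2$, given by a fixed function of the $kR$ error coins of a phase, such that $\ln\varphi(v^*)\ge Y$ and $\mathbb EY\ge(1-\gamma/8)\,kRI$.*

*Proof.* For a short phase take $Y=\ln(1+\lambda\xi_1)$, whose mean is $I$.

For a long phase put $\ell=kR$ and $\sigma=\lambda^2\ell\le\kappa$. Let $X_i=\lambda(\xi_1+\dots+\xi_i)$ and $X=X_\ell$. Let $\mathcal B$ be the event that $|X_i|\ge\frac12$ for some $i\le\ell$. Define $Y=-\ln4$ on $\mathcal B$, and $Y=\ln(1+X)$ otherwise. Outside $\mathcal B$, Observation 2.1 shows that the target stays active and ends with $\lambda S(v^*)\ge X$. Hence $\ln\varphi(v^*)\ge Y$ in both cases.

The polynomial $P(x)=x-\frac{x^2}2+\frac{x^3}3-x^4$ is at most $1$ everywhere, and at most $\ln(1+x)$ for $|x|\le\frac12$. Therefore

$$\mathbb EY\ge\mathbb EP(X)-3\Pr(\mathcal B).$$

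We have $\mathbb EX=\sigma$ and $\mathbb EX^2\le\sigma+\sigma^2$. Also $\mathbb EX^3\ge0$, since every monomial in the $\xi_i$ has nonnegative mean. The martingale $M_i=X_i-\lambda^2i$ satisfies

$$\mathbb EM_\ell^4\le\lambda^4\big(4\ell+3\ell(\ell-1)\big)\le4\sigma^2 .$$

Thus $\mathbb EX^4\le8(\sigma^4+4\sigma^2)$. By Doob's maximal inequality,

$$\Pr(\mathcal B)\le\Pr\big(\max_i|M_i|\ge\tfrac14\big)\le1024\sigma^2.$$

Altogether $\mathbb EY\ge\sigma/2-O(\sigma^2)$. By (1), $\sigma/2\le\ell I\le\sigma/2+\sigma^2$, so $\mathbb EY\ge(1-O(\sigma))\,\ell I$. Since $\sigma\le c\gamma$, the lemma follows. ∎

## 3 Reusing the Sample

The medians of a phase depend on the sample, and so do the replies. The function $\varphi$ is therefore not independent of the sample. However, it depends only on the endpoints of the walks, which leaves few enough possibilities to treat them all at once.

**Lemma 3.1.** *The values of $\omega(V\setminus\{v^*\})$ after consecutive phases form a supermartingale.*

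*Proof.* Condition on everything before a phase, and let $\omega$ be the weights at its start. Write $V'=V\setminus\{v^*\}$.

Given the sample, apply Lemma 2.2 to each of the $R$ walks, conditionally on its past. This gives $\mathbb E\sum_{x\in V'}\tilde\omega(x)S(x)\le0$. Since $\varphi\le1+\lambda S$,

$$\mathbb E\sum_{x\in V'}\tilde\omega(x)\varphi(x)\le\mathbb E\,\tilde\omega(V')=\omega(V'). \tag{4}$$

The function $\varphi$ is determined by the $R$ triples $(q,u,h)$ that describe the walks. So it belongs to a family $\mathcal F$ of at most $(n^2(k+1))^R$ functions $V\to[0,2]$, and this family does not depend on the sample. For $f\in\mathcal F$ let

$$Z_f=\sum_{x\in V'}(\omega(x)-\tilde\omega(x))f(x).$$

This is a sum of $s$ independent centered variables, each confined to an interval of length $2w/s$. Hoeffding's lemma gives $\mathbb Ee^{\theta Z_f}\le e^{\theta^2w^2/(2s)}$. By Jensen's inequality,

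$$\mathbb EZ_\varphi\le\mathbb E\max_{f\in\mathcal F}Z_f\le\inf_{\theta>0}\left(\frac{\ln|\mathcal F|}\theta+\frac{\theta w^2}{2s}\right)=w\sqrt{\frac{2\ln|\mathcal F|}s}\le\eta w. \tag{5}$$

As $y$ is a heaviest vertex, $w\le\omega(V')$. Adding (4) and (5) yields $\mathbb E\sum_{x\in V'}\omega(x)\varphi(x)\le(1+\eta)\,\omega(V')$. Step 4 divides by $1+\eta$. ∎

**Lemma 3.2.** *A phase takes $O(\gamma^{-4}(\varepsilon^{-1}n\log n+\varepsilon^{-2}))$ time.*

*Proof.* Sampling takes $O(n+s\log n)$ time, using prefix sums. We keep a table of $\Phi_a(v)$ for all $v$. Each vertex in the support of $\tilde\omega$ is added to this table once and removed at most once, which costs $O(n\min\{n,s\})$ in total. Finding a median, walking and updating the scores take $O(n+k)$ time per walk. By (2), this is $O(\varepsilon^{-1}n+\varepsilon^{-2})$ per phase.

If $k\le n$, then $s=O(\gamma^{-4}\varepsilon^{-1}\log n)$ and the bound follows. If $k>n$, then $n<\varepsilon^{-1}$. In that case $n^2\le\varepsilon^{-1}n$ and $s\log n=O(\gamma^{-4}\varepsilon^{-1}\log^2\varepsilon^{-1})=O(\gamma^{-4}\varepsilon^{-2})$. ∎

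## 4 A Gadget That Forces Jumps

Fix $\varepsilon\le\frac14$ and an integer $\tau\ge1$, which will be the query budget. Put

$$m=\left\lfloor\frac1{2\varepsilon}\right\rfloor\ge2,\qquad N=8m^2,\qquad r=12N^2\tau .$$

The *gadget* $K$ has the vertex set

$$\{z\in\mathbb Z_{\ge0}^N:\ \|z\|_2\le r,\ \ z_x+z_y\le r\text{ for all }x\ne y\},$$

and $z,z'$ are adjacent when $\|z-z'\|_\infty=1$. Its *entry* is the origin. Its *exit* $x$, for $x\in[N]$, is $re_x$, where $e_x$ is the $x$-th unit vector. We write $z(A)=\sum_{y\in A}z_y$.

**Lemma 4.1.** *For $z\in K$ we have $d(z,0)=\|z\|_\infty$ and $d(z,re_x)=r-z_x$.*

*Proof.* Both values are lower bounds, since an edge changes each coordinate by at most one. The first is attained because $K$ is closed under decreasing positive coordinates.

For the second, $z_x=r$ forces $z=re_x$. So let $z_x<r$, and put $z'_x=z_x+1$ and $z'_y=\max\{z_y-1,0\}$ for $y\ne x$. It suffices to show that $z'\in K$. The sum $z'_x+z'_y$ equals $z_x+z_y$ or $z_x+1$, and no other pair sum increases. Hence the pair constraints hold.

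Let $\Sigma=\sum_{y\ne x}z'_y$. If $\Sigma\le r+z'_x$, then $\|z'\|_2^2\le(z'_x)^2+(r-z'_x)\Sigma\le r^2$. Otherwise $\|z\|_2^2-\|z'\|_2^2\ge2\Sigma-2z'_x>0$. ∎

Given $a\in K$, order the coordinates so that $a_{x_1}\ge\dots\ge a_{x_N}$, breaking ties by index. Let $F(a)=\{x_1,x_2,x_3,x_4\}$. Split the other coordinates into $m$ *classes*

$$C_j(a)=\{x_i: i\ge5,\ i\equiv j \pmod m\},\qquad j\in[m].$$

The next lemma says that, near $a$, a single reply distribution serves all exits except those in $F(a)$ and in one freely chosen class.

**Lemma 4.2.** *Let $a,z\in K$ with $\|z-a\|_\infty\le\tau$, let $j\in[m]$, and let $W=F(a)\cup C_j(a)$. There is a random $z'\in K$ with $\|z'-z\|_\infty\le1$ such that $\Pr(z'_x=z_x+1)=\frac12+\varepsilon$ for every $x\notin W$.*

*Proof.* Let $U=[N]\setminus W$ and $\mu=\max_{y\in U}z_y$, so $\mu\le a_{x_5}+\tau$. Divide a circle of length $z(U)+|U|$ into arcs of lengths $z_y+1$, for $y\in U$. Place uniformly at random a further arc that covers a $(\frac12+\varepsilon)$ fraction of the circle. Let $A$ consist of those $y$ whose arcs begin inside the random arc. Each $y\in U$ lies in $A$ with probability $\frac12+\varepsilon$, and always

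$$z(A)\le(\tfrac12+\varepsilon)(z(U)+N)+\mu+1. \tag{6}$$

Set $z'_y=z_y+1$ for $y\in A$, and $z'_y=\max\{z_y-1,0\}$ for $y\notin A$. It remains to show that $z'\in K$.

*Pair constraints.* Since $a_{x_5}\le r/\sqrt5$, each $y\in A$ has $z'_y\le r/\sqrt5+\tau+1\le r/2$. A pair sum increases only if both coordinates are in $A$, or if one is in $A$ and the other stays zero. In both cases it is at most $r$.

*The norm.* If $\|z\|_2\le r-\sqrt N$, then $\|z'\|_2\le r$. Otherwise $\|a\|_2\ge r-\sqrt N(1+\tau)\ge r/2$, and so $a_{x_1}\ge r/(2\sqrt N)\ge6N\tau$.

Charge each $y\in U$ to the last element of $C_j(a)\cup\{x_4\}$ that precedes it in the order. No element is charged more than $m$ times, so $a_{x_4}+a(C_j(a))\ge a(U)/m$. Consequently

$$a(W)\ge a_{x_1}+2a_{x_5}+a(U)/m .$$

Using (6), $2\varepsilon\le1/m$ and $\|z-a\|_\infty\le\tau$, we obtain

$$\begin{aligned}2z(A)-z([N])&\le z(U)/m+2\mu-z(W)+2N+2\\&\le a(U)/m+2a_{x_5}-a(W)+4N\tau\\&\le-a_{x_1}+4N\tau\ \le\ -N.\end{aligned}$$

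Hence $\|z'\|_2^2-\|z\|_2^2\le2\big(2z(A)-z([N])\big)+N<0$. ∎

## 5 Proofs of the Main Theorems

**Proof of Theorem 1.2.** Run Algorithm Search. A wrong output implies that $\omega(V\setminus\{v^*\})$ has reached $1/\delta$. By Lemma 3.1, this quantity is a nonnegative supermartingale that starts below $1$. By Ville's maximal inequality, it reaches $1/\delta$ with probability at most $\delta$.

By Lemma 2.3, the $i$-th phase increases $\ln\omega(v^*)$ by at least $Y_i-\ln(1+\eta)$. These variables are independent, identically distributed, bounded and at most $\ln2$. By (1) and (2), $kRI\ge\kappa/4$, so $\eta\le\gamma kRI/8$. Their mean is therefore at least $(1-\gamma/4)kRI$.

The algorithm stops no later than when their sum reaches $\ln(n/\delta)$. By Wald's identity, the expected number of phases is at most

$$\frac{\ln(2n/\delta)}{(1-\gamma/4)\,kRI}\le\frac{(1+\gamma)L}{kR\,(1-H(p))}=O(L/\gamma).$$

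Multiplying by $kR$ gives the first claim. Within a walk only the first query can be a jump, so multiplying by $R$ and using (1) and (2) gives the second. The third follows from Lemma 3.2. ∎

**Proof of Corollary 1.3.** Take $\gamma=1$ and $\delta=n^{-3}/2$. An adversary may reply correctly when an error is declared, so a strategy for a smaller $\varepsilon$ also works for a larger one. Decreasing $\varepsilon$ by at most a constant factor, we may assume that the phases are long.

The variables $Y_i-\ln(1+\eta)$ then lie in a fixed interval, and their mean is at least a positive absolute constant. By Hoeffding's inequality, the algorithm stops within $O(\log n)$ phases with probability at least $1-\delta$. We abort it at that point. ∎

**Proof of Corollary 1.4.** Put $\tilde\omega=\omega$. Replace each walk by $k$ walks of length one from the same median, and add up their gains. Observation 2.1 and Lemma 2.2 hold for the summed gains by linearity. Lemma 2.3 is unchanged, and Lemma 3.1 follows from (4) alone. The proof of Theorem 1.2 then applies, except for the time bound. ∎

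We now turn to the lower bound, for which we arrange many gadgets in a tree.

**Proof of Theorem 1.5.** Use the gadget with $\tau=\lfloor n^{\varepsilon^2/8}\rfloor$. Let $D=\lfloor\ln n/(2\ln N)\rfloor\ge1$, so that $n^{1/4}\le N^D\le n^{1/2}$.

*The graph.* Take a copy $K_\nu$ of $K$ for each string $\nu$ over $[N]$ of length less than $D$. When $|\nu|<D-1$, identify exit $x$ of $K_\nu$ with the entry of $K_{\nu x}$. Exit $x$ of $K_\nu$ has *address* $\nu x$, and the vertices of $K_\nu$ that are not exits have address $\nu$. The vertices with addresses of length $D$ are *leaves*. We identify them with their addresses, and take a uniformly random leaf $t$ as the target.

We have $N\le2\varepsilon^{-2}$, and the assumption on $n$ gives $13N^2\le\varepsilon^{-8}\le n^{\varepsilon^2/8}$. Hence $r+1\le n^{\varepsilon^2/4}\le n^{1/(2N)}$, and the graph has at most $N^D(r+1)^N\le n$ vertices. The copies meet only in cut vertices, so Lemma 4.1 remains valid within each copy.

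Every vertex $u$ with a nonempty address $\nu$ has an *upward neighbor*, which is closer to all leaves that do not extend $\nu$. If $u$ is exit $x$ of the parent copy, take the vertex $(r-1)e_x+\sum_{y\ne x}e_y$ of that copy. Otherwise take a neighbor closer to the entry of $K_\nu$.

*The adversary.* The adversary keeps a list of vertices called *anchors*. A queried vertex $u$ is served by the oldest anchor that has the same address and lies within distance $\tau$. If there is none, $u$ becomes an anchor and serves itself.

A new anchor $a$ with address $\nu$ receives a permanent *mode*. The mode determines the distribution of the reply at each vertex $u$ that the anchor serves.

- **Up**, if $\nu$ is not a prefix of $t$. The reply is the upward neighbor with probability $1-p$, and $u$ otherwise.
- **Found**, if $\nu=t$. The reply is $u$ with probability $1-p$, and the upward neighbor otherwise.
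- **Exit $x$**, if $\nu x$ is a prefix of $t$ and $x\in F(a)$. The reply is a fixed neighbor closer to exit $x$ with probability $1-p$, and $u$ otherwise.
- **Class $j$**, if $\nu x$ is a prefix of $t$ and $x\notin F(a)$. Here $j$ is drawn uniformly among the $m-1$ classes of $a$ that do not contain $x$. The reply is drawn as in Lemma 4.2.

In every mode the reply is correct with probability exactly $1-p$, given the past. So this is a legal adversary: it looks at the error coin and draws from the corresponding conditional distribution. The replies depend on $t$ only through the modes.

*There are few anchors.* Let $J=\lfloor\ln n/(720\varepsilon)\rfloor\ge1$. Consider a strategy with at most $\tau$ queries and $J$ jumps. By averaging over its coins we may assume that it is deterministic. We may also assume that it outputs a leaf.

Let each jump open a new *cluster*. Every other query joins the cluster of an earlier query in which its vertex was asked or returned. The vertices queried in a cluster form a connected set of size at most $\tau$. Distinct entries and exits are at distance at least $r>\tau$, so this set contains at most one of them. It therefore meets at most two addresses, and the cluster creates at most one anchor for each. Counting the output as a last anchor, without a mode, we get at most $B=2J+1\le3J$ anchors.

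*Hints.* A *transcript* lists the queries, modes and replies of a run, and its output. It is *successful* if it has positive probability when the target equals its output.

The *claims* of an anchor $a$ with address $\nu$ are the four strings $\nu x$ with $x\in F(a)$. If $a$ is a leaf, its only claim is $\nu$.

Take a successful transcript with output $t$. For $i\le D$, let $b_i$ be the number of the first anchor that has a claim beginning with $t_1\dots t_i$. Let $c_i\in[4]$ be the number of its first such claim. The sequence $\alpha=(b_i,c_i)_{i\le D}$ is the *hint* of the transcript. Since $b_1\le\dots\le b_D\le B$, the number of possible hints is at most

$$4^D\binom{B+D}D\le(4m)^D\left(\frac m{m-1}\right)^B. \tag{7}$$

The inequality holds because $\binom{B+D}Dm^{-D}(1-\frac1m)^B\le1$.

*Imitating the adversary.* For each hint $\alpha$ we define a random process that plays against the strategy without having a target. When the $b$-th anchor $a$, with address $\nu$, is created, the process forms a string $\pi$. For each $i$ with $b_i\le b$, the $i$-th letter of $\pi$ is the $i$-th letter of claim $c_i$ of anchor $b_i$. If this is undefined, the process aborts. It then assigns the mode

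- Up, if $\nu$ is not a prefix of $\pi$;
- Found, if $\nu=\pi$ and $|\nu|=D$;
- Exit $x$, if $\nu x$ is a prefix of $\pi$ and $x\in F(a)$;
- a class drawn uniformly among all $m$, in the remaining case.

Replies are drawn according to the modes, as before.

Follow a successful transcript $T$ with output $t$ and hint $\alpha$. At each anchor, $\pi$ is the longest prefix of $t$ that begins some claim made so far. The string $\nu$ and the strings $\nu x$ with $x\in F(a)$ begin claims of the current anchor. So each of them is a prefix of $\pi$ exactly when it is a prefix of $t$.

Along $T$, the process thus differs from the adversary with target $t$ in one respect: each class that occurs has probability $1/m$ instead of $1/(m-1)$. Hence

$$\Pr\nolimits_t(T)\le\left(\frac m{m-1}\right)^B\Pr\nolimits_\alpha(T).$$

We sum over all successful transcripts. For each $\alpha$, the values $\Pr_\alpha(T)$ add up to at most one. By (7), the success probability is at most

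$$N^{-D}(4m)^D\left(\frac m{m-1}\right)^{2B}\le(2m)^{-D}e^{2B/(m-1)} .$$

Since $(2m)^5\ge N^2$, we have $(2m)^D\ge n^{1/10}$. Since $m-1\ge(m+1)/3>1/(6\varepsilon)$, we have $e^{2B/(m-1)}\le e^{36\varepsilon J}\le n^{1/20}$. The success probability is therefore at most $n^{-1/20}$. ∎

## 6 Open Problems

Theorem 1.5 needs $n$ to be exponential in $\varepsilon^{-2}\log\varepsilon^{-1}$. Some condition is unavoidable, as no strategy makes more than $n$ jumps. How many jumps are needed when $\varepsilon$ is polynomially small in $n$?

Our lower bound concerns jumps and does not show that the running time is optimal. Can $O(\varepsilon^{-2}\log n)$ queries be combined with total time $(n+\varepsilon^{-2})\operatorname{polylog}n$?

Finally, the analysis of the walk uses unit edge lengths, since one wrong step along a long edge can undo many correct ones. Does the time bound of Theorem 1.2 extend to graphs with arbitrary edge lengths?
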